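# PrivUnion: Private Top-k Itemset Mining with a Relaxed Threshold, below the √k Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private selection of $k$ frequent items out of $d$ needs on the order of $\sqrt{k}\log d$ records. Itemsets have more structure: *PrivSuper* saves privacy budget by publishing the subsets of a frequent itemset for free. We ask what can be saved by also using unions. Suppose that $k$ itemsets have frequency at least $p$, and that we must publish $k$ itemsets of frequency at least $q$. For constants $p^{r+1}<q<p^r$, with $r$ a positive integer, we show that the number of transactions needed under $(\varepsilon,\delta)$-differential privacy is**

$$\Theta\Big(\sqrt{k^{1/r}\min\{k^{1/r},\ln(1/\delta)\}}\cdot\frac{\ln d}{\varepsilon}\Big),$$

**provided that $k$ is large, $d\ge k^2$, $\varepsilon\le1$ and $0\le\delta\le(\varepsilon/k)^2$. The exponent of $k$ thus drops each time $q$ passes a power of $p$.**

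**The algorithm that attains this bound takes time exponential in $k^{1/r}$. For fixed $r$ and $\delta>0$ we also give a polynomial-time algorithm, *PrivUnion*, with exponent $1/(2r)$, which may err on an arbitrarily small constant fraction of its results. On dense data it has a guarantee for every result.**

## I. INTRODUCTION

Differential privacy [2] limits how much can be published about a database of a given size. In top-$k$ frequent itemset mining, the limit is usually felt through composition: each selection of an itemset takes a share of the privacy budget. At constant accuracy, $k$ selections need about $k\log d$ transactions under pure privacy, and about $\sqrt k\log d$ under approximate privacy. Both bounds are optimal for selecting $k$ single items [10].

Wang et al. [1] observed that one need not pay for every itemset. Their method, *PrivSuper*, pays for the steps that lead to a maximal frequent itemset, and obtains its subsets for free. The saving depends on the data. If all frequent itemsets are short, each has few subsets, and the number of paid steps remains proportional to $k$.

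This paper looks in the opposite direction. A union of $r$ itemsets of frequency $p$ need not be frequent. However, a union of $r$ independent random members of a family of such itemsets has expected frequency at least $p^r$, and $k^{1/r}$ itemsets may have about $k$ unions. This raises a question: *if the published itemsets may be less frequent than the true top $k$, how many transactions are needed?*

We answer it for large $k$, $d\ge k^2$, $\varepsilon\le1$ and $\delta\le(\varepsilon/k)^2$.

1. **A staircase.** Suppose that the top $k$ itemsets have frequency at least $p$, and that each result must have frequency at least $q$, for constants $p^{r+1}<q<p^r$. We determine the sample complexity up to a constant factor (Theorem 4). Its exponent in $k$ is $1/r$ when $\delta=0$, and $1/(2r)$ when $\delta$ is polynomially small. In the latter case with $p=0.9$, the targets $q=0.85$, $0.8$ and $0.7$ give $k^{1/2}$, $k^{1/4}$ and $k^{1/6}$.

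2. **An efficient algorithm.** For fixed $r$ and $\delta>0$, *PrivUnion* runs in polynomial time and attains the exponent $1/(2r)$, if a small constant fraction of the results may fall below $q$ (Theorem 2). Our lower bound also holds under this relaxation.

3. **Dense data.** Suppose that the $k$-th itemset is absent from at most $b=k^\nu$ transactions, where $0<\nu<1/2$ and $1/(2\nu)$ is not an integer. Let $\varepsilon$ be constant, and let $d$ and $1/\delta$ be polynomial in $k$. Then *every* result of *PrivUnion* is absent from at most $(\lceil 1/(2\nu)\rceil+o(1))b$ transactions. This factor is optimal for databases much larger than $b$ (Corollary 2). The standard guarantee for repeated selection is $b+\tilde O(\sqrt k)$.

These guarantees concern the frequencies of the published itemsets, which is one of the utility criteria in [1]. They do not concern the overlap with the exact top $k$.

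Section II gives the background. Section III explains the use of unions and proves the sharp upper bound. Sections IV and V present the two steps of *PrivUnion*. Section VI proves the lower bound and draws the consequences. Section VII concludes.

## II. BACKGROUND

Section II-A collects the privacy tools. Section II-B defines the problem and reviews earlier work.

### A. Differential Privacy

A database $D$ consists of $n$ transactions, each a subset of the items $\{1,\dots,d\}$. The size $n$ is public. Two databases are *neighbors* if they differ by the replacement of one transaction.

*Definition 1 (Differential Privacy [2], [3]):* An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

If $D$ and $D'$ differ in $g$ transactions, the same inequality holds with parameters $(g\varepsilon,\ ge^{g\varepsilon}\delta)$. This is called *group privacy*.

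Throughout the paper we assume that

$$d\ge k^2,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le(\varepsilon/k)^2,\tag{1}$$

and that $k$ is large in terms of the quantities declared to be fixed. Hidden constants depend only on those quantities. With $\ln(1/0)=\infty$, define

$$\Psi(s)=\sqrt{s\min\{s,\ln(1/\delta)\}}\cdot\frac{\ln d}{\varepsilon}.$$

We use three standard tools. The first is the exponential mechanism (EM) [4], under basic or advanced composition [3].

*Lemma 1 (Repeated EM):* Consider up to $T$ adaptive selections, each among at most $K$ candidates whose scores have sensitivity $1/n$. They can be made $(\varepsilon,\delta)$-privately so that, with probability at least $0.95$, every selected score is within

$$6\sqrt{T\min\{T,\ln(1/\delta)\}}\cdot\frac{\ln(20KT)}{\varepsilon n}$$

of the best score available at that step.

*Lemma 2 (Private Multiplicative Weights [5], [3, Section 4.2]):* Fix $a>0$. There are a constant $C$ and an $(\varepsilon,\delta)$-private algorithm that answers $Q$ adaptive counting queries on records in $\{0,1\}^s$, in time $\mathrm{poly}(2^s,Q,n)$, with the following guarantee. If

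$$n\ge C\sqrt{s\min\{s,\ln(1/\delta)\}}\cdot\ln(2Qs)/\varepsilon,$$

then with probability at least $0.95$ all answers, as fractions of $n$, have error at most $a$.

The third tool is the Gaussian mechanism [3]. For $\delta>0$, a vector of $\ell_2$-sensitivity $2/n$ is made $(\varepsilon,\delta)$-private by adding independent $N(0,\sigma^2)$ noise to its coordinates, where $\sigma=O(\sqrt{\ln(1/\delta)}/(\varepsilon n))$.

### B. Top-k Mining with a Relaxed Threshold

The frequency $f(X)$ of an itemset $X$ is the fraction of transactions that contain it. Let $\mathcal F$ consist of the $k$ most frequent nonempty itemsets, with ties broken in favor of smaller sets. Let $f_k$ be the least frequency in $\mathcal F$; it has sensitivity $1/n$. The family $\mathcal F$ is closed under nonempty subsets. As noted in [1], its members therefore have at most $m=\lfloor\log_2(k+1)\rfloor$ items.

**Objective.** Every algorithm below outputs $k$ distinct nonempty itemsets.

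*Definition 2 (Miner):* An algorithm is a *$(p,q)$-miner with precision $\rho$* at size $n$ if, on every database of $n$ transactions with $f_k\ge p$, it has probability at least $2/3$ of outputting at least $\rho k$ itemsets of frequency at least $q$. The default precision is $\rho=1$. The *sample complexity* of a task is the least $n_0$ such that an $(\varepsilon,\delta)$-private algorithm solves it at every size $n\ge n_0$.

**Earlier solutions.** Bhaskar et al. [6] select itemsets of a given length by repeated EM or with Laplace noise. *PrivBasis* [7] first selects frequent items and then works within them, a plan that Section III also follows. Zeng et al. [8] shorten transactions to reduce sensitivity. Chaudhuri et al. [9] reduce the dependence on the number of candidates when few are close to the best. *PrivSuper* [1] searches with a variant of EM in which a dummy candidate signals the end of a branch, and then filters its candidates. We borrow both the dummy and this two-step layout.

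**State of the art.** The best general bound that we know is $O(\Psi(k))$. It follows from Lemma 1 by selecting, $k$ times, the best one-item extension of an itemset already chosen. For single items, Steinke and Ullman [10] prove a lower bound of order $\sqrt k\log(d/k)$ at constant error. A recent proof [11] makes the dependence on $\varepsilon$ and the error explicit. These bounds require $k$ distinct *items* in the output. We know of no earlier result that lowers the worst-case exponent of $k$ for itemsets by relaxing the threshold.

**Related techniques.** Bounding the support of an itemset from below by the supports of its subsets is standard in non-private mining [13]. The frequencies of $r$-wise unions of $w$ itemsets are $r$-way marginals on $w$ attributes. The polynomial-time mechanism of Dwork et al. [12] releases these from $\tilde O(w^{\lceil r/2\rceil/2})$ records. With $w\approx k^{1/r}$, this bound never goes below $k^{1/4}$, so Section V uses a different estimator.

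## III. THE UNION FRAMEWORK

Section III-A shows that many unions are frequent. Section III-B turns this into an upper bound, without regard to running time.

### A. Frequent Unions

The next lemma is the familiar convexity argument of Kővári, Sós and Turán [14].

*Lemma 3:* Let $0<a<1$ and $T\ge r^2/a$. Let $A_1,\dots,A_T$ have frequency at least $p_0\ge0$. Then at least an $a/2$ fraction of the $r$-element sets $R\subseteq\{1,\dots,T\}$ satisfy

$$f\Big(\bigcup_{i\in R}A_i\Big)\ge p_0^r-a.$$

*Proof:* Let $u(t)$ be the fraction of indices $i$ with $A_i\subseteq t$. For $r$ independent uniform indices, the expected frequency of the union is $\mathbb E_t[u(t)^r]\ge(\mathbb E_t\,u(t))^r\ge p_0^r$. The indices collide with probability at most $r^2/(2T)\le a/2$. Hence the mean over $r$-element sets is at least $p_0^r-a/2$.

The claim is trivial if $p_0^r\le a$. Otherwise, if a fraction $\phi$ of the sets satisfy the inequality, the mean is at most $\phi+p_0^r-a$. Thus $\phi\ge a/2$. ■

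### B. A Sharp Upper Bound

The algorithm selects about $k^{1/r}$ items. Either they include all frequent items, or they are all nearly frequent themselves. In both cases they span enough good itemsets.

*Theorem 1:* Fix an integer $r\ge1$ and $a\in(0,1)$. Under (1), there are a constant $C$ and an $(\varepsilon,\delta)$-private algorithm with the following guarantee. If $n\ge C\Psi(k^{1/r})$, then with probability at least $0.9$ all $k$ results have frequency at least $f_k^r-(r+3)a$. The running time is $2^{O(k^{1/r})}\mathrm{poly}(n,d)$.

*Proof:* Let $s=\lceil\max\{r^2/a,\ r(2k/a)^{1/r}\}\rceil$. Then $s=O(k^{1/r})$ and $s\le d$. We give half of the privacy budget to each of two steps.

First, select a set $J$ of $s$ distinct items by Lemma 1, scoring items by frequency. For large $C$, the selection error is at most $a$. We claim that $J$ has $k$ nonempty subsets of frequency at least $q_0=f_k^r-(r+1)a$.

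If $J$ contains every item of frequency at least $f_k$, the members of $\mathcal F$ are such subsets. Otherwise, an item of frequency at least $f_k$ was available at every step. Every item of $J$ then has frequency at least $p_0=\max\{f_k-a,0\}$. Since $p_0^r\ge f_k^r-ra$, Lemma 3 supplies at least $\frac a2\binom sr\ge\frac a2(s/r)^r\ge k$ such subsets.

Second, restrict the transactions to $J$, and start from $\mathcal S=\{\emptyset\}$. Repeat the following $k$ times. Among the sets $X\cup\{x\}\notin\mathcal S$ with $X\in\mathcal S$ and $x\in J$, add to $\mathcal S$ the one with the largest estimated frequency. The estimates come from Lemma 2, and each set is queried once. There are at most $ks$ queries, and $\ln(2ks^2)=O(\ln d)$. So for large $C$, all estimates have error at most $a$.

At each step, some subset of $J$ with frequency at least $q_0$ lies outside $\mathcal S$. A minimal such subset is a candidate. Hence the added set has frequency at least $q_0-2a$. Output $\mathcal S\setminus\{\emptyset\}$. Each of the two steps fails with probability at most $0.05$. ■

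## IV. DICTIONARY SEARCH

The second step above is expensive because the good subsets of $J$ may be long, and may form a tiny fraction of all subsets. *PrivUnion* replaces $J$ by a *dictionary* of about $k^{1/r}$ itemsets. Its $r$-wise unions number only $k\cdot\mathrm{polylog}(k)$, and at least $k$ of them are good.

Write an itemset as an increasing string. A *word* of an itemset is its intersection with an interval of items. For instance, $\{5,7\}$ is a word of $\{2,5,7\}$, but $\{2,7\}$ is not. Given itemsets $A_1,A_2,\dots$, define:

- $\mathcal W_i$: the empty set together with all words of $A_1,\dots,A_i$;
- $\mathcal U_i$: all unions of $r$ members of $\mathcal W_i$, with repetition allowed.

Algorithm 1 pays for an itemset only if it is not already such a union. Fix $a\in(0,1)$, and set

$$T=\lceil 4r^2mk^{1/r}/a\rceil,\qquad w_0=2Tm^2.$$

The dictionary always has at most $w_0$ words, so each step has at most $dw_0^r+1$ candidates. Let $\Delta$ be the error bound of Lemma 1 for $T$ such steps with budget $(\varepsilon/2,\delta/2)$.

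**Algorithm 1:** Dictionary search

```
Input: database D, integers k and r, accuracy a
1  Set W_0 = U_0 = {∅}, and compute f_k exactly;
2  for i = 1, ..., T do
3      Take as candidates the sets X ∪ {x} outside U_{i-1} that have
         at most m items, where X is in U_{i-1} and x is an item;
4      Score each candidate by its frequency;
5      Add a dummy candidate ⊥ with score f_k − 2Δ;
6      Select A_i by EM;
7      if A_i = ⊥ then return (W_{i-1}, U_{i-1});
8      Form W_i and U_i;
9  return (W_T, U_T);
```

The difficulty in the analysis is that the $A_i$ may overlap, so different tuples can have the same union. The next lemma shows that the tuples nevertheless have nearly distinct representatives. Its hypothesis is a sequential relative of cover-freeness [17]. The proof parses each itemset greedily, as in Lempel–Ziv compression [15], and allocates the pieces by the moving-knife rule of Dubins and Spanier [16].

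*Lemma 4 (Nearly Distinct Unions):* Suppose that $|A_i|\le m$ and $A_i\notin\mathcal U_{i-1}$ for $1\le i\le T$. Then each $r$-element set $R\subseteq\{1,\dots,T\}$ can be assigned a nonempty itemset $X_R\in\mathcal U_T$ with $X_R\subseteq\bigcup_{i\in R}A_i$, in such a way that no itemset is assigned more than $(2rm)^{r-1}$ times.

*Proof:* Call a word of $A_i$ *new* if it is not in $\mathcal W_{i-1}$.

*Parsing.* Put $y_0(i)=\min A_i$. For $j=1,\dots,r$, let $y_j(i)$ be the least item $y\in A_i$ with $y\ge y_{j-1}(i)$ for which $A_i\cap[y_{j-1}(i),y]$ is new. Denote this word by $P_j(i)$.

These items exist. Suppose that the construction first fails at some $j\le r$. Then the suffix $A_i\cap[y_{j-1}(i),d]$ is in $\mathcal W_{i-1}$. For each $l<j$, the word $A_i\cap[y_{l-1}(i),y_l(i))$ is also in $\mathcal W_{i-1}$, either because it is empty or by the minimality of $y_l(i)$. These $j$ words have union $A_i$, which contradicts $A_i\notin\mathcal U_{i-1}$.

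*Allocation.* Given $R$, for $j=1,\dots,r$ let $i_j$ be the index with the least $y_j$ among the indices of $R$ not yet used. Break ties by index. Put $B_j=P_j(i_j)$ and $X_R=B_1\cup\dots\cup B_r$. Since $i_{j+1}$ was still unused at step $j$,

$$\max B_j=y_j(i_j)\le y_j(i_{j+1})=\min B_{j+1}.\tag{2}$$

*Decoding.* By (2), $B_j=X_R\cap[\min B_j,\max B_j]$. Moreover, $\min B_{j+1}$ is either $\max B_j$ or its successor in $X_R$. Thus all the $B_j$ can be recovered from $X_R$ once we specify, for each $j<r$, the item $\max B_j$ and which of the two cases holds. Since $|X_R|\le rm$, there are at most $(2rm)^{r-1}$ specifications.

Finally, $B_j$ determines $i_j$: it is the least $i$ with $B_j\in\mathcal W_i$. So $X_R$ and the specification determine $R$. ■

*Lemma 5 (Correctness of the Search):* Algorithm 1 is $(\varepsilon/2,\delta/2)$-private. With probability at least $0.95$, its output $(\mathcal W,\mathcal U)$ has both of the following properties.

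(i) Every member of $\mathcal U$ has frequency at least $1-r(1-f_k)-3r\Delta$.

(ii) At least $k$ nonempty members of $\mathcal U$ have frequency at least $f_k^r-3r\Delta-a$.

*Proof:* The candidates depend only on earlier outputs, and all scores have sensitivity $1/n$. Privacy follows from Lemma 1. Assume that the accuracy event of that lemma holds.

The dummy is always available, so each selected itemset has frequency at least $p_0=\max\{f_k-3\Delta,0\}$. The same is true of its words. A transaction that misses a union of $r$ words misses one of them, which proves (i).

If $\mathcal F\not\subseteq\mathcal U_{i-1}$, a minimal member of $\mathcal F\setminus\mathcal U_{i-1}$ is a candidate at step $i$. The selected score is then at least $f_k-\Delta$, so the dummy is not selected. Hence, if the search stops at the dummy, $\mathcal F\subseteq\mathcal U$ and (ii) holds.

Otherwise, the search selects $T$ itemsets that satisfy the hypothesis of Lemma 4. By Lemma 3, at least $\frac a2\binom Tr$ sets $R$ have $f(X_R)\ge p_0^r-a\ge f_k^r-3r\Delta-a$. By Lemma 4, the number of distinct itemsets among these $X_R$ is at least

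$$\frac a2\cdot\frac{(T/r)^r}{(2rm)^{r-1}}\ \ge\ \frac a2\cdot\frac{(2rm)^r(2/a)^r\,k}{(2rm)^{r-1}}\ \ge\ k.$$

This proves (ii). ■

## V. CANDIDATE FILTERING AND THE COMPLETE ALGORITHM

The good candidates form a $1/\mathrm{polylog}(k)$ fraction of $\mathcal U$. Estimates that are accurate for most tuples of words therefore suffice. Section V-A obtains such estimates, and Section V-B assembles *PrivUnion*. In this section $\delta>0$.

### A. Estimating Most Unions

Let $w=|\mathcal W|$. For a transaction $t$, let $z_t\in\mathbb R^{\mathcal W}$ have coordinates $\mathbf 1[W\subseteq t]/\sqrt w$, so that $\|z_t\|_2\le1$. The tensor $F=\mathbb E_t\,z_t^{\otimes r}$ has entry $w^{-r/2}f(W_1\cup\dots\cup W_r)$ at $(W_1,\dots,W_r)$.

We estimate $F$ by combining private principal component analysis [18] with the usual multilinear truncation of a tensor [19].

*Lemma 6:* Fix $r$, and let $\mathcal W$ be public. For every $\xi\in(0,1)$, there is an $(\varepsilon/2,\delta/2)$-private estimate $\hat F$ that is computable in time $\mathrm{poly}(n,w^r)$. It satisfies $\|\hat F-F\|_2\le\xi$ with probability at least $0.95$, provided that

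$$n\ge C\big(\sqrt w\,\xi^{-4}+\xi^{-2r-1}\big)\sqrt{\ln(1/\delta)}/\varepsilon,$$

where $C$ depends only on $r$.

*Proof:* We apply the Gaussian mechanism twice, each time with budget $(\varepsilon/4,\delta/4)$ and noise level $\sigma$. Let $\zeta=(\xi/(2r))^4/3$.

The matrix $\Sigma=\mathbb E_t\,z_tz_t^\top$ has trace at most $1$ and Frobenius sensitivity at most $2/n$. Release $\Sigma+E$, where $E$ is a symmetric Gaussian matrix. With probability at least $0.98$, the operator norm of $E$ is $O(\sigma\sqrt w)$, which is at most $\zeta$ for large $C$.

Let $\Pi$ project onto the eigenvectors of $\Sigma+E$ with eigenvalue above $2\zeta$, and let $\Pi'=I-\Pi$. Unit vectors $v$ in the range of $\Pi$ have $v^\top\Sigma v\ge\zeta$, so $\Pi$ has rank $h\le1/\zeta$. Unit vectors in the range of $\Pi'$ have $v^\top\Sigma v\le3\zeta$, so

$$\|\Pi'\Sigma\Pi'\|_F^2\le3\zeta\cdot\mathrm{tr}\,\Sigma\le3\zeta.$$

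Put $G=\mathbb E_t(\Pi z_t)^{\otimes r}$. By telescoping,

$$F-G=\sum_{j=1}^r\mathbb E_t\big[(\Pi z_t)^{\otimes(j-1)}\otimes\Pi'z_t\otimes z_t^{\otimes(r-j)}\big].$$

Expand the squared norm of one summand using two independent uniform transactions $t,t'$. All inner products that appear have absolute value at most $1$. The squared norm is therefore at most

$$\mathbb E\,|\langle\Pi'z_t,\Pi'z_{t'}\rangle|\le\big(\mathbb E\,\langle\Pi'z_t,\Pi'z_{t'}\rangle^2\big)^{1/2}=\|\Pi'\Sigma\Pi'\|_F\le\Big(\frac{\xi}{2r}\Big)^2.$$

Hence $\|F-G\|_2\le\xi/2$.

Given $\Pi$, the tensor $G$ has sensitivity at most $2/n$ and lies in a public subspace of dimension $h^r$. Obtain $\hat F$ by adding Gaussian noise within that subspace. With probability at least $0.98$, the noise has norm $O(\sigma h^{r/2})=O(\sigma\xi^{-2r})$, which is at most $\xi/2$ for large $C$. ■

### B. The Complete Algorithm

**Algorithm 2:** *PrivUnion*

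```
Input: database D, integers k and r, parameters a and η in (0,1)
1  Obtain (W, U) from Algorithm 1;
2  Estimate F by Lemma 6, with ξ = a·sqrt(ηk / w_0^r);
3  For each nonempty X in U, take the first r-tuple of words with
     union X, and estimate f(X) by w^(r/2) times its estimated entry;
4  Return the k nonempty members of U with the largest estimates
     (or any k nonempty itemsets, if U has too few members);
```

*Theorem 2 (Correctness of PrivUnion):* Fix an integer $r\ge1$ and $a,\eta\in(0,1)$. Assume (1) with $\delta>0$. Then *PrivUnion* is $(\varepsilon,\delta)$-private and runs in time $\mathrm{poly}(n,d,k)$. For a suitable constant $C$, let

$$\Gamma=C\,k^{1/(2r)}(\ln k)^C\sqrt{\ln(1/\delta)}\cdot\frac{\ln d}{\varepsilon}.$$

With probability at least $0.9$, both of the following hold.

(i) Every result has frequency at least $1-r(1-f_k)-\Gamma/n$.

(ii) If $n\ge\Gamma$, all but at most $\eta k$ results have frequency at least $f_k^r-4a$.

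*Proof:* Privacy follows by composition. We have $T=O(k^{1/r}\ln k)$ and $w_0^r=O(k\ln^{3r}k)$. The value $f_k$ is found by $k$ steps of exact best-first search over one-item extensions. So the running time is polynomial.

The same estimates give $3r\Delta\le a\Gamma/n$ for large $C$. Claim (i) now follows from Lemma 5, whose second part ensures that all results lie in $\mathcal U$.

Suppose that $n\ge\Gamma$. By Lemma 5, $\mathcal U$ contains a family $\mathcal G$ of $k$ nonempty sets with frequency at least $f_k^r-2a$. Since $1/\xi=O((\ln k)^{3r/2})$, Lemma 6 applies for large $C$. The squared errors of the frequency estimates sum to at most $w^r\xi^2\le a^2\eta k$. Thus at most $\eta k$ estimates have error above $a$.

A result of frequency below $f_k^r-4a$ is outside $\mathcal G$. Pair each such result with a different member of $\mathcal G$ that was not returned. In each pair, the result has an estimate at least as large as its partner's, although its frequency is smaller by more than $2a$. So one of the two estimates has error above $a$. The pairs are disjoint, so there are at most $\eta k$ of them. ■

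## VI. OPTIMALITY

Section VI-A proves the lower bound, which allows any constant precision and any running time. Section VI-B combines it with the algorithms.

### A. The Lower Bound

We construct databases in which no itemset with more than $r$ items reaches frequency $q$. On these, a method that publishes only subsets of selected frequent itemsets must select at least $k/2^r$ of them. An arbitrary miner must still reveal on the order of $k^{1/r}$ frequent items.

We show that this is impossible for small $n$ by the fingerprinting method [21]. The use of a beta prior to gain a factor $\ln d$ comes from [10]. The use of repeated records to gain a factor $\sqrt{\ln(1/\delta)}$ comes from [20].

*Theorem 3:* Fix an integer $r\ge1$, constants $0<p^{r+1}<q<p<1$, and $\rho\in(0,1]$. There are constants $c,C>0$ such that, under (1), no $(\varepsilon,\delta)$-private $(p,q)$-miner with precision $\rho$ exists at any size

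$$C\ln d\le n\le c\,\Psi(k^{1/r}).$$

*Proof:* Suppose that such a miner exists.

*Parameters.* Choose constants $p<p_1<p_2<1$ with $p_2^{r+1}<q$. Define $\beta=\Theta(\ln d)$ by $(1-p_2)^\beta=d^{-1/4}$. For a small constant $c_0>0$, put

$$s=\Big\lfloor\frac{(\rho k/2)^{1/r}}r\Big\rfloor,\qquad L=\min\{\ln(1/\delta),\,c_0s\},\qquad N_0=\Big\lfloor\frac{\rho q\beta}{50}\sqrt{\frac{s}{rL}}\Big\rfloor.$$

By (1), $L\ge\ln k\ge4$ for large $k$. Also $N_0L/\varepsilon=\Theta(\Psi(k^{1/r}))$. We choose $C$ large, then $c_0$ so small that $\lfloor N_0/2\rfloor\ge C\ln d$, and then $c$ so small that $n\le N_0L/(8\varepsilon)$.

Let $g=\lceil n/N_0\rceil$ and $N=\lfloor n/g\rfloor$. Either $g=1$ and $N=n$, or $g\le2n/N_0$. In both cases,

$$C\ln d\le N\le N_0,\qquad g\varepsilon\le L/4.\tag{3}$$

In particular, we may assume that $N\ge\max\{\beta,2\}$.

*The database.* Draw independent biases $\pi_1,\dots,\pi_d$ with density proportional to $(1-\pi)^\beta$ on $[0,p_2]$. Given the biases, draw base transactions $t_1,\dots,t_N$ by including each item $x$ independently with probability $\pi_x$. The database $D$ consists of $g$ copies of each base transaction and $n-gN<g$ empty transactions. Let $f_0$ denote frequency among the base transactions. For nonempty itemsets, $f_0-1/N\le f\le f_0$.

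The expected number of items with $\pi_x\ge p_1$ is at least $(p_2-p_1)d^{3/4}\ge2k$. By a Chernoff bound, there are at least $k$ such items with probability $1-o(1)$.

Let $\kappa=\frac12\min\{p_1-p,\ q-p_2^{r+1}\}$. Apply Hoeffding's inequality to all itemsets of size $1$ or $r+1$. For large $C$, with probability $1-o(1)$ each has $f_0$ within $\kappa$ of its mean given the biases. On these two events, $f_k\ge p$, and every itemset of frequency at least $q$ has at most $r$ items.

Call an itemset *good* if it has frequency at least $q$ and at most $r$ items. With probability at least $1/2$, the miner outputs at least $\rho k$ good itemsets.

*Extracting items.* The output may also contain many useless items, so we sample from it. Start with $S=\emptyset$. Independently $s$ times, draw a uniform member of the output, and add its items to $S$ if it has at most $r$ of them. Then $|S|\le rs$, and $S$ is an $(\varepsilon,\delta)$-private function of $D$.

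At any time, at most $(rs)^r\le\rho k/2$ nonempty sets of size at most $r$ lie inside $S$. Suppose that the output has at least $\rho k$ good members. Then each draw has probability at least $\rho/2$ of adding a new item of frequency at least $q$. Therefore

$$\mathbb E\sum_{x\in S}f_0(\{x\})\ge\rho qs/4.\tag{4}$$

Define $Z_i=\sum_{x\in S}(\mathbf 1[x\in t_i]-\pi_x)$. We bound $\sum_i\mathbb EZ_i$ from both sides.

*Accuracy makes the sum large.* Given the base transactions, $S$ is independent of the biases. If $x$ occurs in $j$ base transactions, the posterior of $\pi_x$ is $\mathrm{Beta}(j+1,N-j+\beta+1)$ conditioned on $\pi_x\le p_2$. This conditioning can only lower the mean. Hence

$$j-N\,\mathbb E[\pi_x\mid t_1,\dots,t_N]\ \ge\ j-\frac{N(j+1)}{N+\beta+2}\ =\ \frac{j(\beta+2)-N}{N+\beta+2}\ \ge\ \frac\beta3f_0(\{x\})-1.$$

Summing over $S$ and using (4), we get for large $k$

$$\sum_{i=1}^N\mathbb EZ_i\ \ge\ \frac{\rho q\beta s}{12}-rs\ \ge\ \frac{\rho q\beta s}{24}.\tag{5}$$

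*Privacy makes each term small.* Fix $i$, and replace the $g$ copies of $t_i$ by empty transactions. Let $S'$ be the set extracted from the resulting database, and let $Z_i'=\sum_{x\in S'}(\mathbf 1[x\in t_i]-\pi_x)$. Given the biases, $S'$ is independent of $t_i$. For $u=\sqrt{rsL}$, Hoeffding's inequality gives $\Pr[Z_i'>u]\le e^{-2L}$.

Apply group privacy with the biases and base transactions fixed, and then average over them. By (3) and the inequality $L/4\le e^{L/4}$,

$$\Pr[Z_i>u]\ \le\ e^{g\varepsilon-2L}+ge^{g\varepsilon}\delta\ \le\ e^{-L}+\frac{e^{L/2}\delta}{\varepsilon}\ \le\ \frac1k+\frac{\sqrt\delta}{\varepsilon}\ \le\ \frac2k.$$

Since $Z_i\le rs\le k$ and $u\ge2$, it follows that $\mathbb EZ_i\le u+2\le2u$. Together with (5), this yields

$$N\ \ge\ \frac{\rho q\beta}{48}\sqrt{\frac s{rL}}\ >\ N_0,$$

which contradicts (3). ■

### B. Consequences

*Theorem 4 (The Staircase):* Fix an integer $r\ge1$, constants $p\in(0,1)$ and $q\in(p^{r+1},p^r)$, and $\rho\in(0,1]$. Under (1), the sample complexity of $(p,q)$-mining with precision $\rho$ is $\Theta(\Psi(k^{1/r}))$.

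*Proof:* For the upper bound, use Theorem 1 with $a=(p^r-q)/(r+3)$. For the lower bound, use Theorem 3 at $n=\lfloor c\Psi(k^{1/r})\rfloor$. This size is in the permitted range, since $\Psi(k^{1/r})/\ln d\to\infty$. ■

In the same setting with $\rho<1$ and $\ln(1/\delta)\le k^{1/r}$, Theorem 2 attains this bound in polynomial time, up to a power of $\ln k$. To see this, take $a=(p^r-q)/4$ and $\eta=1-\rho$.

The staircase also appears under the usual additive notion of error. Let $\gamma_r=\max_{0\le p\le1}(p-p^r)$. Thus $\gamma_1=0$, $\gamma_2=1/4$ and $\gamma_3\approx0.385$.

*Corollary 1 (Additive Error):* Fix $\alpha\in(\gamma_r,\gamma_{r+1})$. Consider the task of returning, on every database and with probability at least $2/3$, $k$ itemsets that all have frequency at least $f_k-\alpha$. Under (1), its sample complexity is $\Theta(\Psi(k^{1/r}))$.

*Proof:* Since $f_k^r\ge f_k-\gamma_r$, the upper bound follows from Theorem 1 with $a=(\alpha-\gamma_r)/(r+3)$. For the lower bound, choose $p$ with $p-p^{r+1}>\alpha$. Any algorithm for the task is a $(p,p-\alpha)$-miner, so Theorem 3 applies. ■

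Repeated selection is therefore worst-case optimal for every constant error in $(0,1/4)$, and is not optimal for errors above $1/4$. On dense data, unions help even when the error in frequency tends to zero.

*Corollary 2 (Dense Data):* Assume (1), with $\varepsilon$ fixed and with $d$ and $1/\delta$ bounded by fixed powers of $k$. Fix $\nu\in(0,1/2)$ such that $1/(2\nu)$ is not an integer. Put $r=\lceil1/(2\nu)\rceil$ and $b=k^\nu$. Consider databases whose $k$-th most frequent itemset is absent from at most $b$ transactions.

(i) With probability at least $0.9$, every result of *PrivUnion* is absent from at most $(r+o(1))b$ transactions.

(ii) If $n/b\to\infty$, then for every fixed $\theta>0$, no $(\varepsilon,\delta)$-private algorithm achieves the bound $(r-\theta)b$ with probability $2/3$ on all such databases.

*Proof:* By Theorem 2(i), each result is absent from at most $rb+\Gamma$ transactions. Since $1/(2r)<\nu$, we have $\Gamma=o(b)$. This proves (i).

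For (ii), note that $r\ge2$, and that $(1-p^r)/(1-p)\to r$ as $p\to1$. So we can fix $p^r<q<p<1$ with $1-q>(r-\theta/2)(1-p)$. Let $n'=\lfloor b/(1-p)\rfloor$.

Take any database of size $n'$ with $f_k\ge p$, and append $n-n'$ transactions that contain all items. This does not change the number of transactions that miss any itemset, so the new database satisfies the promise. For large $k$, $(r-\theta)b\le(1-q)n'$. An algorithm achieving $(r-\theta)b$ would thus give a private $(p,q)$-miner at size $n'=\Theta(k^\nu)$. Since $\nu<1/(2(r-1))$, this contradicts Theorem 3 with $r-1$ in place of $r$. ■

## VII. CONCLUSION

Free subsets save privacy budget when frequent itemsets are long. Unions save a polynomial factor even in the worst case, once a constant threshold may fall from $p$ to below $p^2$. Under (1), the sample complexity between $p^{r+1}$ and $p^r$ is that of $k^{1/r}$ private selections. For $\delta>0$, *PrivUnion* reaches the exponent $1/(2r)$ in polynomial time at any constant precision below one.

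The results are asymptotic. Their constants depend on $p$, $q$ and the precision, and we have not evaluated the algorithms experimentally. We leave three cases open: the boundary points $q=p^r$, thresholds that tend to zero with $k$, and polynomial-time mining with precision exactly one on every step of the staircase.
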